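# A Short Proof of the Dual Allocation Theorem for Dynamic Linear Programming Games with Risk-Averse Players

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a dynamic linear programming game, players with nested coherent risk measures share the costs of a joint plan on a scenario tree. Toriello and Uhan gave an algorithm that builds a cost allocation from dual solutions, and showed under a positivity or recourse assumption that it lies in the *strong sequential core* when it attains the minimum total risk. We give a short proof of this theorem from two inequalities, each checked at one node and then summed over a subtree. The proof needs no time-consistency lemma for optimal solutions and no auxiliary programs for individual players. It also isolates a condition that the original proof uses implicitly: when the algorithm restarts in a subtree of zero dual probability, the plan must be optimal on the nodes priced by that restart. Stability holds without this condition, while feasibility is equivalent to it, and a five-node example shows that it cannot be omitted.

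**Keywords:** cooperative game, strong sequential core, coherent risk measure, duality

## 1 Introduction

Firms that pool production or inventory over several periods must agree on who pays for what as events unfold. The agreement has to meet each bill when it arrives, and it has to survive every later opportunity for a group of firms to leave. The allocations with both properties form the *strong sequential core* (Kranich et al. 2005).

When the joint activity is a linear program, a natural rule is to charge each player for its requirements at optimal dual prices. Toriello and Uhan (2017) studied this rule for risk-averse players. Their main existence result, Theorem 10, says that under a positivity or recourse assumption, the dual allocation for an optimal plan is in the strong sequential core if it attains the grand coalition's minimum total risk at every node. (Throughout, we refer to their manuscript dated July 1, 2016.)

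This paper gives a simpler proof. The idea is to track the gap between a player's risk and its expected cost under the dual probabilities. After weighting by the probability of the current node, this gap is non-negative and can only shrink down the tree. The theorem's hypothesis makes it zero at the root, so it is zero everywhere, and stability reduces to weak duality.

### 1.1 Previous Related Work

Dual allocations originate with Owen (1975), and the proof of their stability parallels the classical proof that competitive allocations lie in the core (Debreu and Scarf 1963). Xu and Veinott (2013) extended them to multistage games with risk-neutral players. Uhan (2015) treated static risk-averse preferences, and Martínez-Antón and Puerto (2026) treated conic programs.

The closest work is Toriello and Uhan (2017), which contains the only earlier proof of the theorem that we know. That proof first shows, by a long complementary slackness calculation, that optimal primal-dual pairs restrict to optimal pairs on subtrees of positive probability (their Lemma 5). It then writes the risk of each player at each node as another primal-dual pair of semi-infinite programs and applies the principle of optimality to these (their Lemma 9). It concludes with a characterization of the core (their Theorem 2). We keep their model and algorithm, along with three of their steps: the telescoping of charges, the induction showing that prices vanish on null subtrees, and the summation over players at the root.

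Related ideas appear in the literature on dynamic risk. Our Lemma 3 is an elementary form of the supermartingale property of time-consistent risk measures (e.g. Föllmer and Penner 2006). Jobert and Rogers (2008) and Tam et al. (2026) studied optimal risk sharing over time, and Ferris and Philpott (2022) proved welfare theorems on scenario trees. Shapiro and Ugurlu (2016) showed that a policy that is optimal for a nested risk measure can be suboptimal at later nodes; Example 9 uses their mechanism.

### 1.2 Contributions

1. We prove the dual allocation theorem from two short lemmas about dual *feasible* solutions. Optimality enters only through the equality of the primal and dual values of the problems that the algorithm solves. None of the three intermediate results listed above is used.

2. We determine the role of the plan. Under the positivity or recourse assumption and the minimum-risk hypothesis, the allocation is stable for any feasible plan. It covers that plan's costs exactly when the plan agrees with an optimal one on the nodes priced in each iteration. This condition is automatic if the algorithm keeps the primal solutions it computes. Optimality at the root alone suffices under the positivity assumption, but we show that it does not under the recourse assumption.

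Sections 2 and 3 set up the model. Section 4 contains the proof, Section 5 gives the example, and Section 6 concludes.

## 2 Preliminaries

Let $\mathcal T$ be a finite tree with root 1. Node $t$ has parent $a(t)$, where $a(1):=0$, and set of children $\mathcal D_t$. The subtree rooted at $t$ is $\mathcal T_t$. Sets used as indices denote restrictions of vectors, and empty sums are zero.

Let $N$ be a finite set of players. At each non-leaf node $t$, player $i$ has a coherent risk measure
$$\rho_i^t(Y)=\max_{q\in\mathcal Q_i^t}\sum_{\tau\in\mathcal D_t}q^\tau Y^\tau ,$$
where $\mathcal Q_i^t$ is a non-empty, closed, convex set of probability vectors on $\mathcal D_t$. The player's risk at $t$ from a cost stream $X$ is
$$\phi_i^t(X):=\begin{cases}X^t&\text{if }\mathcal D_t=\varnothing,\\ X^t+\rho_i^t\big([\phi_i^\tau(X)]_{\tau\in\mathcal D_t}\big)&\text{otherwise.}\end{cases}\tag{1}$$
By induction, $\phi_i^t$ depends only on $X^{\mathcal T_t}$ and is finite, convex and positively homogeneous.

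## 3 Dynamic Linear Programming Games

Consider a coalition $\varnothing\ne U\subseteq N$ that enters node $r$ in state $\hat s_U^{a(r)}$. A *plan* consists of action vectors $x_i^t\ge0$ and state vectors $s_i^t\ge0$, for $i\in U$ and $t\in\mathcal T_r$, such that
$$\sum_{i\in U}\big(A_i^tx_i^t+B_i^ts_i^{a(t)}-C_i^ts_i^t\big)=\sum_{i\in U}d_i^t\quad\text{for }t\in\mathcal T_r,\tag{2}$$
where $s_U^{a(r)}:=\hat s_U^{a(r)}$. We write $\mathcal S_U^r(\hat s_U^{a(r)})$ for the set of plans, and $\mathcal S_N:=\mathcal S_N^1(\hat s^0)$ for a given initial state $\hat s^0$. An allocation $\xi\in\mathbb R^{U\times\mathcal T_r}$ *covers* the plan if
$$\sum_{i\in U}\xi_i^t\ \ge\ K_U^t(x,s):=\sum_{i\in U}(c_i^tx_i^t+h_i^ts_i^t)\quad\text{for }t\in\mathcal T_r.\tag{3}$$
Let $\mathcal A_U^r(\hat s_U^{a(r)})$ be the set of allocations that cover some plan. The coalition's least total risk is
$$f^r(U,\hat s_U^{a(r)}):=\inf\Big\{\sum_{i\in U}\phi_i^r(\xi_i):\xi\in\mathcal A_U^r(\hat s_U^{a(r)})\Big\}.\tag{4}$$
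A plan is *optimal* for this problem if some allocation covering it attains the infimum.

### 3.1 The Strong Sequential Core

**Definition 1.** An allocation $\chi\in\mathbb R^{N\times\mathcal T}$ belongs to the *strong sequential core* for a plan $(\hat x,\hat s)\in\mathcal S_N$ when both of the following hold.

(SSC1) Feasibility: $\chi$ covers $(\hat x,\hat s)$.

(SSC2) Stability: no coalition $U$, node $r$ and allocation $\xi\in\mathcal A_U^r(\hat s_U^{a(r)})$ satisfy $\phi_i^r(\xi_i)<\phi_i^r(\chi_i)$ for all $i\in U$.

The next characterization is not needed for the main theorem, and we use it only for the converse in Corollary 7. The proof is Toriello and Uhan's side-payment argument, arranged so that the infimum in (4) need not be attained.

**Proposition 2** (Toriello and Uhan 2017, Theorem 2)**.** *An allocation $\chi$ that covers $(\hat x,\hat s)\in\mathcal S_N$ is in the strong sequential core for this plan if and only if*
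$$\sum_{i\in U}\phi_i^r(\chi_i)\le f^r(U,\hat s_U^{a(r)})\quad\text{for }\varnothing\ne U\subseteq N,\ r\in\mathcal T.\tag{5}$$
*In that case (5) is an equality for $U=N$.*

*Proof.* Summing a violation of (SSC2) over $U$ gives a violation of (5). Conversely, if (5) fails, then for some $\xi\in\mathcal A_U^r(\hat s_U^{a(r)})$ the numbers $\delta_i:=\phi_i^r(\chi_i)-\phi_i^r(\xi_i)$, $i\in U$, have mean $\bar\delta>0$. Add $\delta_i-\bar\delta$ to each $\xi_i^r$. This preserves (3) and makes player $i$'s risk $\phi_i^r(\chi_i)-\bar\delta$, so (SSC2) fails. Equality holds for $U=N$ because $\chi^{\mathcal T_r}$ is feasible in (4). □

## 4 Dual Solutions and the Strong Sequential Core

Fix a plan $(\hat x,\hat s)\in\mathcal S_N$ and a node $r$. Given row vectors of prices $(\lambda^t)_{t\in\mathcal T_r}$, put
$$W_i^\ell:=\sum_{t\in\mathcal T_\ell}\lambda^td_i^t-\lambda^\ell B_i^\ell\hat s_i^{a(\ell)}\quad\text{for }i\in N,\ \ell\in\mathcal T_r .$$
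The dual of $f^r(N,\hat s^{a(r)})$ maximizes $\sum_{i\in N}W_i^r$ over the pairs $(\lambda,\pi)$ that satisfy, for all $i\in N$ and $t\in\mathcal T_r$,
$$\lambda^tA_i^t\le\pi^tc_i^t,\qquad \sum_{\tau\in\mathcal D_t}\lambda^\tau B_i^\tau-\lambda^tC_i^t\le\pi^th_i^t,\tag{6a}$$
$$\sum_{\tau\in\mathcal D_t}\pi^\tau Y^\tau\le\pi^t\rho_i^t(Y)\quad\text{for }Y\in\mathbb R^{\mathcal D_t},\text{ if }\mathcal D_t\neq\varnothing,\tag{6b}$$
$$\pi^r=1,\qquad\pi^t\ge0.\tag{6c}$$
By separation, (6b) says that $\pi^{\mathcal D_t}\in\pi^t\mathcal Q_i^t$. In particular, if $\pi^t=0$ then $\pi$ vanishes on $\mathcal T_t$. Toriello and Uhan express the same constraint by writing $\pi^{\mathcal D_t}$ as a finite non-negative combination of points of $\mathcal Q_i^t$ with total weight $\pi^t$. So (6) is their dual (7) with its auxiliary variables projected out.

Like them, we use strong duality: *if $f^r(N,\hat s^{a(r)})$ is finite, the dual attains this value as its maximum.* For completeness, we derive this from the standard multiplier theorem (Rockafellar 1970, Corollary 28.2.2). That theorem states that if a finite convex function on a Euclidean space has a finite infimum under finitely many affine constraints, then for some multipliers, non-negative on the inequalities, the unconstrained Lagrangian has the same infimum. With multipliers $\lambda$ on (2) and $\pi\ge0$ on (3), it gives
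$$f^r(N,\hat s^{a(r)})\le\sum_{i}W_i^r+\sum_{i}\Big(\phi_i^r(\xi_i)-\sum_{t}\pi^t\xi_i^t\Big)+\sum_{i,t}(\bar c_i^tx_i^t+\bar h_i^ts_i^t)$$
for all $\xi$ and all $x,s\ge0$, where $\bar c_i^t,\bar h_i^t$ are the slacks in (6a). Scaling each group of variables shows that the slacks are non-negative and that $\sum_t\pi^tX^t\le\phi_i^r(X)$ for all $X$. Taking $X^r=\pm1$, with other entries zero, gives $\pi^r=1$. Taking $X^t=-\rho_i^t(Y)$ and $X^{\mathcal D_t}=Y$, with other entries zero, gives (6b), since then $\phi_i^r(X)=0$. Setting all variables to zero shows that this dual solution has value at least $f^r(N,\hat s^{a(r)})$. No dual solution has a larger value, by (10) below.

### 4.1 Two Properties of Dual Feasible Solutions

In this subsection, $(\lambda,\pi)$ is any solution of (6). For a cost stream $X$, define player $i$'s *gap* at $\ell\in\mathcal T_r$ by
$$g_i^\ell(X):=\pi^\ell\phi_i^\ell(X)-\sum_{t\in\mathcal T_\ell}\pi^tX^t .$$

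**Lemma 3.** *For all $i\in N$, $\ell\in\mathcal T_r$ and $X\in\mathbb R^{\mathcal T_r}$, we have $0\le g_i^\ell(X)\le g_i^r(X)$.*

*Proof.* The gap is zero at a leaf. At any other node $t$, (1) and (6b) give
$$g_i^t(X)-\sum_{\tau\in\mathcal D_t}g_i^\tau(X)=\pi^t\rho_i^t\big([\phi_i^\tau(X)]_{\tau\in\mathcal D_t}\big)-\sum_{\tau\in\mathcal D_t}\pi^\tau\phi_i^\tau(X)\ge0 .$$
Hence all gaps are non-negative, and no child has a larger gap than its parent. □

Next, define player $i$'s *charge* at node $t$ under states $s$ by
$$w_i^t(s):=\lambda^t\big(d_i^t-B_i^ts_i^{a(t)}\big)+\sum_{\tau\in\mathcal D_t}\lambda^\tau B_i^\tau s_i^t.\tag{7}$$
What is charged for a state at one node is credited at its children, so
$$\sum_{t\in\mathcal T_\ell}w_i^t(s)=W_i^\ell\quad\text{whenever }s_i^{a(\ell)}=\hat s_i^{a(\ell)}.\tag{8}$$

**Lemma 4.** *Let $U$ be a coalition, let $\ell\in\mathcal T_r$, and let $\xi$ cover a plan $(x,s)\in\mathcal S_U^\ell(\hat s_U^{a(\ell)})$. Then*
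$$\sum_{i\in U}w_i^t(s)\le\pi^tK_U^t(x,s)\quad\text{for }t\in\mathcal T_\ell,\tag{9}$$
*and*
$$\sum_{i\in U}W_i^\ell=\sum_{t\in\mathcal T_\ell}\sum_{i\in U}w_i^t(s)\le\sum_{t\in\mathcal T_\ell}\pi^tK_U^t(x,s)\le\pi^\ell\sum_{i\in U}\phi_i^\ell(\xi_i).\tag{10}$$

*Proof.* By (2), the left side of (9) equals
$$\sum_{i\in U}\Big[\lambda^tA_i^tx_i^t+\Big(\sum_{\tau\in\mathcal D_t}\lambda^\tau B_i^\tau-\lambda^tC_i^t\Big)s_i^t\Big],$$
so (9) follows from (6a) and $x,s\ge0$. In (10), the equality is (8), the first inequality is (9), and the second follows from (3) and $g_i^\ell(\xi_i)\ge0$. □

### 4.2 The Dual Allocation Theorem

The following is Assumption 8 of Toriello and Uhan (2017).

**Assumption 5.** Either (a) or (b) is satisfied.

(a) Positivity: at every non-leaf node $t$, all vectors in $\bigcap_{i\in N}\mathcal Q_i^t$ have strictly positive entries.

(b) Recourse: for all $i\in N$ and $t\in\mathcal T$, the only $y$ with $yA_i^t\le0$ and $yC_i^t\ge0$ is $y=0$.

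We use it only to conclude that every solution of (6) satisfies
$$\pi^t=0\ \Longrightarrow\ \lambda^t=0.\tag{11}$$
Under (a), $\pi$ is positive everywhere, by induction from $r$. Under (b), argue upward from the leaves. If $\pi^t=0$, then $\pi$ vanishes on $\mathcal D_t$, and by induction so does $\lambda$. Then (6a) reads $\lambda^tA_i^t\le0$ and $\lambda^tC_i^t\ge0$, so $\lambda^t=0$.

**Algorithm** (Toriello and Uhan 2017)**.** Start with a queue containing node 1, and repeat until it is empty:

1. Dequeue a node $r$ and take a dual optimal solution $(\lambda,\pi)$ of $f^r(N,\hat s^{a(r)})$.
2. On the *block* $\mathcal B_r:=\{t\in\mathcal T_r:\pi^t>0\}$, set $\hat\chi_i^t:=w_i^t(\hat s)/\pi^t$ for all $i\in N$.
3. Enqueue each node outside $\mathcal B_r$ whose parent is in $\mathcal B_r$.

The block $\mathcal B_r$ contains $r$ and the parent of each of its other nodes. The blocks therefore partition $\mathcal T$, and each entry of $\hat\chi$ is defined once.

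**Theorem 6.** *Let $\hat\chi$ be an output of the algorithm for a plan $(\hat x,\hat s)\in\mathcal S_N$. Suppose that Assumption 5 holds, or just that the dual solutions used satisfy (11). Suppose also that*
$$\sum_{i\in N}\phi_i^r(\hat\chi_i)=f^r(N,\hat s^{a(r)})\quad\text{for every dequeued node }r.\tag{12}$$
*Then $\hat\chi$ satisfies (SSC2). It is in the strong sequential core for $(\hat x,\hat s)$ if and only if*

(O) *for every dequeued node $r$, the plan $(\hat x,\hat s)$ agrees on $\mathcal B_r$ with an optimal plan for $f^r(N,\hat s^{a(r)})$.*

*Proof.* Fix a dequeued node $r$ and its dual solution, so that $\sum_{i\in N}W_i^r=f^r(N,\hat s^{a(r)})$. It suffices to check stability and feasibility at the nodes of $\mathcal B_r$.

*Stability.* We have $\pi^t\hat\chi_i^t=w_i^t(\hat s)$ throughout $\mathcal T_r$. On $\mathcal B_r$ this is the definition, and elsewhere both sides vanish by (11). So (8) gives
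$$g_i^\ell(\hat\chi_i)=\pi^\ell\phi_i^\ell(\hat\chi_i)-W_i^\ell\quad\text{for }i\in N,\ \ell\in\mathcal T_r .$$
By (12), the players' gaps at $r$ sum to zero. By Lemma 3, every player's gap is then zero at every node of $\mathcal T_r$. Hence for any $\ell\in\mathcal B_r$, coalition $U$ and $\xi\in\mathcal A_U^\ell(\hat s_U^{a(\ell)})$, (10) gives
$$\pi^\ell\sum_{i\in U}\phi_i^\ell(\hat\chi_i)=\sum_{i\in U}W_i^\ell\le\pi^\ell\sum_{i\in U}\phi_i^\ell(\xi_i).$$
Since $\pi^\ell>0$, the allocation $\xi$ cannot lower the risk of every member of $U$.

*Feasibility.* Assume (O). Apply Lemma 4 with $U=N$ and $\ell=r$ to the optimal plan $(x,s)$ in (O) and an optimal allocation covering it. Both ends of (10) equal $f^r(N,\hat s^{a(r)})$, so each inequality (9) is an equality. For $t\in\mathcal B_r$, the two plans agree at $t$ and have the same state at $a(t)$. Dividing (9) by $\pi^t$ therefore gives $\sum_{i\in N}\hat\chi_i^t=K_N^t(\hat x,\hat s)$.

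Conversely, if $\hat\chi$ covers $(\hat x,\hat s)$, then (12) says that the restriction of $(\hat x,\hat s)$ to $\mathcal T_r$ is itself optimal, so (O) holds. □

Toriello and Uhan's Theorem 10 takes a plan that is optimal at node 1, and assumes Assumption 5 and the equality (12) at all nodes. Under Assumption 5(a), node 1 is the only dequeued node, so (O) holds and their statement follows exactly as written.

Under Assumption 5(b), the algorithm may restart. Their proof then applies their Lemma 9 at each dequeued node, and that lemma assumes the plan is optimal there, which implies (O). Their theorem does not list this requirement, and Example 9 shows that it is false without it.

Condition (O) holds automatically if solving $f^r(N,\hat s^{a(r)})$ in Step 1 includes overwriting $(\hat x,\hat s)$ on $\mathcal T_r$ with the optimal plan found. Indeed, overwriting preserves (2), and later iterations change nothing on $\mathcal B_r$ or at $a(r)$. The result is thus a run of the algorithm on the final plan, and that plan satisfies (O). With this reading, Theorem 6 gives their theorem under either part of the assumption.

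**Corollary 7** (Toriello and Uhan 2017, Corollary 11)**.** *Let $(\hat x,\hat s)$ be an optimal plan for $f^1(N,\hat s^0)$, and let $(\lambda,\pi)$ be dual optimal with $\pi^t>0$ for all $t\in\mathcal T$. The allocation $\hat\chi_i^t=w_i^t(\hat s)/\pi^t$ is in the strong sequential core for this plan if and only if $\sum_{i\in N}\phi_i^1(\hat\chi_i)=f^1(N,\hat s^0)$.*

*Proof.* There is a single block, (11) is vacuous, and (O) holds. Theorem 6 gives sufficiency, and Proposition 2 gives necessity. □

### 4.3 Risk-Neutral Players

**Corollary 8** (Xu and Veinott 2013)**.** *Suppose that at each non-leaf node $t$, all the sets $\mathcal Q_i^t$ consist of the same strictly positive vector, and that $f^1(N,\hat s^0)$ is finite. Then an optimal plan exists, and for any such plan the algorithm returns an allocation in the strong sequential core.*

*Proof.* Problem (4) is now a linear program, so its finite optimum is attained. The dual probabilities are positive and (6b) holds with equality. The identity in the proof of Lemma 3 then shows that all gaps vanish. By (8), $\sum_i\phi_i^1(\hat\chi_i)=\sum_iW_i^1=f^1(N,\hat s^0)$, and Corollary 7 applies. □

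## 5 An Inventory Example

We now show that under Assumption 5(b), optimality at the root cannot replace (O), even when (12) holds at every node.

**Example 9** (Waste in a subtree of zero dual probability)**.** There is one player, whose index we omit. The tree has $\mathcal D_1=\{2,3\}$, $\mathcal D_2=\{4\}$ and $\mathcal D_3=\{5\}$, with $\rho^1(Y)=\max\{Y^2,Y^3\}$. At every node, the balance equation is $x^t+s^{a(t)}-s^t=d^t$ and the cost is $x^t+s^t$, so Assumption 5(b) holds. The initial stock is zero, and the demands at nodes $1,\dots,5$ are $d=(0,0,0,3,1)$.

Take $\hat x^4=3$ and $\hat x^3=\hat s^3=1$, with all other variables zero. This plan has costs $(0,0,2,3,0)$ and risk 3. Each unit of demand not already in stock costs at least 1, and ordering at the leaves achieves this. Hence
$$\big(f^t(N,\hat s^{a(t)})\big)_{t=1}^5=(3,3,1,3,0),$$
and the plan is optimal at the root.

In the first iteration, let $\lambda=\pi$ be the indicator of $\{1,2,4\}$. This satisfies (6) and has value 3, so it is dual optimal. The algorithm restarts at node 3, where $\lambda=\pi=1$ on $\{3,5\}$ is dual optimal with value 1. The output is
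$$\hat\chi=(0,0,1,3,0).$$
Its risks at the five nodes are $(3,3,1,3,0)$, so the equality in (12) holds everywhere.

However, $\hat\chi$ covers no plan at all. The zero payments at nodes 1 and 5 force $s^1=0$ and $x^5=s^5=0$. The balance equations then force $x^3=s^3=1$, which costs $2>\hat\chi^3$. Keeping the primal solution found at node 3 removes the problem: the order moves to node 5, and the output becomes $(0,0,0,3,1)$.

## 6 Conclusions

The dual allocation theorem rests on two local facts. Dual charges never exceed a coalition's probability-weighted cost, and a player's gap is at least the sum of its gaps at the children. When the totals are tight at the root of a block, the first fact gives exact cost recovery for an optimal plan, and the two together give stability at every node of the block. The minimum-risk hypothesis (12) remains a real restriction, since Toriello and Uhan's newsvendor examples have an empty strong sequential core. When (12) fails, Lemma 3 still bounds each gap by its value at the root, which may be useful in studying approximate versions of the core.
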